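# Kernel Smoothing for Nested Estimation at the Minimax Rate for Diversified Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Juneja, and Liu (2017) estimate $\mathrm E[g(\mathrm E[Y|X])]$ by kernel smoothing. With $\Gamma$ samples and $d$ risk factors, they obtain a mean squared error of order $\Gamma^{-\min(1,4/(d+2))}$. We study portfolios whose loss is a sum of separately observed group losses, each with a conditional mean that depends on at most $d_e$ risk factors. The factors are bounded and may be dependent. Their density and the conditional means have Hölder smoothness $\beta$, and the group marginal densities are bounded below. Under a diversification condition, we estimate the entire loss distribution function with mean squared uniform error $O(\Gamma^{-\min(1,\,8\beta/(4\beta+d_e))})$, using one inner sample per scenario. The rate therefore holds simultaneously for smooth, hockey-stick, and indicator functions. A lower bound shows that no estimator based on independent replications improves it in general. For $\beta=3$, the rate is $\Gamma^{-1}$ whenever $d_e\le12$, for any fixed $d$. The diversification condition then holds if the density is sufficiently smooth and 15 groups each have a slope bounded away from zero in a risk factor of their own. We also give weaker rates that need no diversification.

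**Keywords:** nested estimation; kernel estimation; minimax rate; portfolio risk measurement

## 1. Introduction

Risk measures of a derivative portfolio often take the form

$$\alpha=\mathrm E[g(\mathrm E[Y|X])].\tag{1}$$

The vector $X\in\mathbb R^d$ holds the risk factors at the risk horizon, and $Y$ is a simulated loss at maturity. The loss at the horizon, $m(X)=\mathrm E[Y|X]$, usually has no closed form. A quadratic $g$ gives its second moment, a hockey-stick function gives an expected excess loss, and an indicator gives the probability of a large loss.

One family of methods draws many samples of $Y$ in the same scenario. With a sampling budget $\Gamma$, standard nested simulation has a mean squared error (MSE) of order $\Gamma^{-2/3}$ (Gordy and Juneja 2010). Multilevel methods reach $\Gamma^{-1}\log^2\Gamma$ for loss probabilities (Giles and Haji-Ali 2019) and $\Gamma^{-1}$ for expected shortfall (Liang et al. 2026). Sample recycling reaches $\Gamma^{-1}$ when suitable likelihood ratios between scenarios are available (Zhang et al. 2022).

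Smoothing methods need only independent replications of $(X,Y)$, but their rates depend on the dimension. Hong et al. (2017) analyze the Nadaraya–Watson estimator when $m$ and the density of $X$ have three derivatives. Their main result is the MSE rate $\Gamma^{-\min(1,4/(d+2))}$ for all three types of $g$. Kernel ridge regression (Wang et al. 2024) and sieve least squares (Liu et al. 2023) exploit further smoothness. The latter attains the Monte Carlo rate for smooth $g$ when the Sobolev order of $m$ exceeds $d/2$. For value at risk, the bounds in both papers fall short of that rate at every finite order.

Discontinuous $g$ is intrinsically harder. Chen and Gao (2025) show that over a Hölder ball of order $\beta$, the MSE for $\Pr\{m(X)\ge0\}$ cannot be of smaller order than $\Gamma^{-2\beta/(2\beta+1)}$. In particular, the rate $\Gamma^{-1}$ stated by Hong et al. for indicators with $d\le2$ cannot hold uniformly over such a ball.

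Portfolios have more structure than a general regression function. Hong et al. observe that the instruments can be sorted into groups such that

$$Y=\sum_{j=1}^lY^j,\qquad \mathrm E[Y^j|X]=m_j(X_{B_j}),\qquad d_e=\max_j|B_j|,\tag{2}$$

where the index sets $B_j\subseteq\{1,\dots,d\}$ may overlap. They smooth each group separately and report good numerical results, but give no convergence theorem for this procedure. Two questions arise.

1. What is the best rate available under (2)?
2. Can the structure remove the extra difficulty of a discontinuous $g$?

We answer both for *diversified* portfolios, whose loss keeps a smooth distribution when the risk factors of a few groups are held fixed. Suppose that the risk factors are bounded and the model has smoothness $\beta$; Assumptions 1 and 2 give the precise conditions. We construct an estimator $\hat F$ of the distribution function $F$ of $m(X)$ with

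$$\mathrm E\sup_y|\hat F(y)-F(y)|^2=O\big(\Gamma^{-\min(1,\,8\beta/(4\beta+d_e))}\big).$$

This bound, Theorem 3.1, has no logarithmic factor and covers all $g$ of bounded variation at once. Theorem 3.2 gives a matching lower bound, for estimators based on independent replications, for each of the three standard functions. Thus, for a diversified portfolio, a loss probability has the same minimax rate as a second moment. Table 1 compares the exponents.

**Table 1.** Exponent $a$ in the MSE bound $\Gamma^{-a}$ when $\beta=3$

| | Smooth or hockey-stick | Indicator |
|---|---|---|
| Hong et al. (2017), as stated | $\min(1,\frac4{d+2})$ | $\min(1,\frac4{d+2})$ |
| Theorem 3.1: diversified | $\min(1,\frac{24}{d_e+12})$ | $\min(1,\frac{24}{d_e+12})$ |
| Proposition 4.2: no diversification, regular loss density, up to logarithms | $\min(1,\frac{12}{d_e+6})$ | $\min(\frac45,\frac8{d_e+6})$ |

Several ingredients are borrowed. The form of the exponent is classical for smooth integral functionals, and so is the correction of a pilot estimator by estimated Taylor terms (Bickel and Ritov 1988, Birgé and Massart 1995, Kerkyacharian and Picard 1996, Robins et al. 2008). Koltchinskii and Li (2023) estimate such terms from independent batches, as we do. Lepski et al. (1999) treat nonsmooth functionals by trigonometric approximation. The smoothing effect of integrating out variables underlies Frees (1994) and preintegration methods (e.g., Xu and Wang 2026).

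Two further steps are needed here. We show that this smoothing effect survives when all groups are replaced by discontinuous estimates, even with dependent and shared risk factors. We also arrange the Taylor terms so that $O(\Gamma)$ scenarios can stand in for the unknown $d$-dimensional density without loss of rate.

Section 2 constructs the estimator and Section 3 analyzes it. Section 4 verifies the diversification condition and treats portfolios that lack it. Section 5 concludes, and the longer proofs are in the appendix.

## 2. A Kernel Approach

### 2.1. Background

We observe $\Gamma$ independent replications of $(X,Y^1,\dots,Y^l)$ satisfying (2). The vector $X$ has a density $f$ on $[0,1]^d$, and $f_j$ is the density of $X_{B_j}$. The estimator does not use knowledge of these densities.

We regard functions of a subvector as functions on $[0,1]^d$. The Hölder norm $\|v\|_{C^\beta}$ is the sum of the sup norms of all derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorms of those of the top order.

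**Assumption 1.** For all $j$, $\|f\|_{C^\beta}\le L$, $\|m_j\|_{C^\beta}\le L$, $f_j\ge1/L$, and $\mathrm E[(Y^j)^2|X]\le L$.

Put

$$b=\min(\beta,d_e/4),\qquad \tau=1+|t|\quad(t\in\mathbb R).$$

For a set $S$ of groups, let $U=\bigcup_{j\in S}B_j$ and

$$\varphi_S(t,x_U)=\int e^{\mathrm itm(x)}f(x)\,dx_{U^c}.$$

This is the conditional characteristic function of the loss given $X_U$, multiplied by the density of $X_U$. In particular, $\varphi_\emptyset$ is the characteristic function of $m(X)$.

**Assumption 2 (Diversification).** There is $s>8$ such that $\|\varphi_S(t,\cdot)\|_{C^b}\le L\tau^{|S|-s}$ for all $t$ and all $S\subseteq\{1,\dots,l\}$.

Each group held fixed may thus cost one power of decay. Section 4.1 gives elementary sufficient conditions. Throughout, $C$ and the constants in $\asymp$ depend only on $d$, the sets $B_j$, $\beta$, $s$, and $L$, and $\Gamma$ is sufficiently large.

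For a dyadic bandwidth $h$, partition $[0,1]^d$ into cubes of side $h$, called cells, and ignore their boundaries. Let $\Pi_h$ be the orthogonal projection in $L^2(dx)$ onto the functions that are, on each cell, polynomials of degree at most $\lceil b\rceil-1$ in each variable. It is a tensor product of univariate projections, so it maps functions of $x_U$ to functions of $x_U$.

On functions of $x_{B_j}$, the projection has a kernel $K_{j,h}(x,z)$. This kernel is bounded by $Ch^{-|B_j|}$ and vanishes unless $x_{B_j}$ and $z_{B_j}$ lie in the same cell. When $d_e\le4$, it is the uniform kernel on a cell.

For a dyadic pilot bandwidth $H$, put $\delta=H^b$ and define

$$\|v\|_H=\max_Q\|v(x_Q+H\,\cdot)\|_{C^b},$$

where $Q=x_Q+(0,H)^d$ runs over the cells of side $H$. Integrating out coordinates does not increase this norm. Moreover,

$$\|v\|_\infty\le\|v\|_H\le\|v\|_{C^b},\qquad\|vw\|_H\le C\|v\|_H\|w\|_H,\qquad\|\Pi_Hv\|_H\le C\|v\|_\infty,\tag{3}$$

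$$\|v-\Pi_Hv\|_H\le C\delta\|v\|_{C^b},\qquad\|v-\Pi_hv\|_\infty\le Ch^b\delta^{-1}\|v\|_H\quad(h\le H).\tag{4}$$

The last bound in (3) follows from the equivalence of norms on polynomials. For (4), subtract a Taylor polynomial on each cell and use the boundedness of the projections on $L^\infty$.

We estimate the numerator and denominator of each Nadaraya–Watson ratio separately. For $c\in\mathcal C=\{1,\dots,l\}\times\{0,1\}$, define $\theta_c$ and $Z_c$ by

$$\theta_{j1}=m_jf_j,\quad Z_{j1}=Y^j,\qquad\theta_{j0}=f_j,\quad Z_{j0}=1.$$

Then $m=\mu(\theta)$, where $\mu(\theta)=\sum_j\theta_{j1}/\theta_{j0}$. The next lemma is proved in Section A.1 by the median-of-means method (Nemirovsky and Yudin 1983).

**Lemma 2.1.** *Suppose that Assumption 1 holds and $nH^{d_e+2b}\ge\log n$. From $n$ replications one can construct functions $\hat\theta_c$ of $x_{B_j}$, for $c=(j,\cdot)$, such that $\Pi_H\hat\theta_c=\hat\theta_c$ and, with probability at least $1-C/n$,*

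$$\|\Delta_c\|_H\le C\delta\quad\text{for all }c,\qquad\text{where }\Delta=\theta-\hat\theta.\tag{5}$$

### 2.2. A Corrected Kernel Estimator

Split the sample into five batches of size $n=\lfloor\Gamma/5\rfloor$. One batch gives the pilot $\hat\theta$ and $\hat m=\mu(\hat\theta)$. Batch 0 supplies scenarios $X_{0,1},\dots,X_{0,n}$. Batches $a=1,2,3$ give the kernel estimates

$$\tilde\theta^{(a)}_{c,h}(x)=\frac1n\sum_{k=1}^nZ_{c,a,k}\,K_{j,h}(x,X_{a,k}),\qquad c=(j,\cdot),$$

which have mean $\Pi_h\theta_c$. For $\mathbf c=(c_1,\dots,c_r)\in\mathcal C^r$, write $\Delta_{\mathbf c}=\prod_a\Delta_{c_a}$. For $r\le3$ and $h\le H$, we estimate this product by

$$D_{\mathbf c,h}=\prod_{a=1}^r\big(\tilde\theta^{(a)}_{c_a,h}-\hat\theta_{c_a}\big).$$

Given the pilot, its mean is $\prod_a\Pi_h\Delta_{c_a}$.

Let $H$ be the largest power of $1/4$ not exceeding $n^{-1/(4b+d_e)}$, and put

$$T=\delta^{-1/2},\qquad h_2=H^2,\qquad h_3=H^{3/2}.$$

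Let $h_1=h_1(t)$ be the largest power of $1/2$ not exceeding $\min(H,H^2\tau^{4/d_e})$. Define

$$W_{\mathbf c}=\begin{cases}D_{\mathbf c,h_1},&r=1,\\ \Pi_HD_{\mathbf c,h_2}+(I-\Pi_H)D_{\mathbf c,h_3},&r=2,\\ \Pi_HD_{\mathbf c,h_3},&r=3.\end{cases}$$

The fine bandwidths make the bias small. The projection $\Pi_H$ averages out their noise before the products are evaluated at the scenarios of batch 0.

Let $\Psi_t(\theta)=\int_0^{\mu(\theta)}e^{\mathrm ity}dy$, and let $\partial_{\mathbf c}$ denote differentiation in the arguments $c_1,\dots,c_r$. Set

$$\hat A_{\mathbf c}(t)=\frac1n\sum_{k=1}^n\partial_{\mathbf c}\Psi_t(\hat\theta(X_{0,k}))\,W_{\mathbf c}(X_{0,k}),\qquad\hat A(t)=\sum_{r=1}^3\frac1{r!}\sum_{\mathbf c\in\mathcal C^r}\hat A_{\mathbf c}(t).$$

This is a third-order Taylor estimate of

$$A(t)=\int[\Psi_t(\theta)-\Psi_t(\hat\theta)]f\,dx.$$

Fix an even smooth function $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_T(y)=(2\pi)^{-1}\int e^{-\mathrm ity}\omega(t/T)\,dt$. Its $L^1$ norm does not depend on $T$. With $\hat F_0$ the empirical distribution function of the values $\hat m(X_{0,k})$, our estimator is

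$$\hat F(y)=(\kappa_T*\hat F_0)(y)-\frac1{2\pi}\int e^{-\mathrm ity}\omega(t/T)\hat A(t)\,dt,\tag{6}$$

truncated to $[0,1]$. It is real because $\hat A(-t)=\overline{\hat A(t)}$. If some $\hat\theta_{j0}$ has no positive lower bound, we set $\hat F=0$. This does not happen under (5).

## 3. Asymptotic Properties

We first bound the bias and variance of $\hat A(t)$, and then integrate over $t$.

### 3.1. Analysis at a Fixed Frequency

In this subsection, Assumptions 1 and 2 hold, $|t|\le2T$, and all expectations are conditional on a pilot that satisfies (5). Note that

$$\delta\tau^2\le9.\tag{7}$$

For $\mathbf c\in\mathcal C^r$, let $S$ be the set of groups that occur in $\mathbf c$, and let $U=\bigcup_{j\in S}B_j$. Both $\Delta_{\mathbf c}$ and $W_{\mathbf c}$ depend only on $x_U$. The remaining risk factors enter through the weights

$$w_{\mathbf c,u}(x_U)=\int\partial_{\mathbf c}\Psi_t(\hat\theta+u\Delta)\,f\,dx_{U^c},\qquad0\le u\le1.$$

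Assumption 2 concerns only the true loss, whereas these weights involve the discontinuous pilot. The following lemma, proved in Section A.2, shows that they still decay.

**Lemma 3.1.** *For $1\le r\le4$, $\mathbf c\in\mathcal C^r$, and $0\le u\le1$,*

$$\|w_{\mathbf c,u}\|_H\le C\tau^{2r-1-s},\qquad\|(I-\Pi_H)w_{\mathbf c,u}\|_H\le C\delta\,\tau^{2r+1-s}.$$

Write $M=\tau^{7-s}$ and $w=w_{\mathbf c,0}$. The first bound is at most $CM$ for $r\le4$, and the second is at most $C\delta M$ for $r\le3$.

**3.1.1. Asymptotic Bias.** Taylor's formula gives

$$A(t)=\sum_{r=1}^3\frac1{r!}\sum_{\mathbf c\in\mathcal C^r}\int w_{\mathbf c,0}\Delta_{\mathbf c}+\frac16\sum_{\mathbf c\in\mathcal C^4}\int_0^1(1-u)^3\Big(\int w_{\mathbf c,u}\Delta_{\mathbf c}\Big)du.$$

By (5) and Lemma 3.1, the last sum has modulus at most $CM\delta^4$. Since $\mathrm E\hat A_{\mathbf c}=\int w\,\mathrm EW_{\mathbf c}$, it remains to bound

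$$R_{\mathbf c}=\int w\,(\Delta_{\mathbf c}-\mathrm EW_{\mathbf c})\qquad\text{for }r\le3.$$

For $r=1$, orthogonality gives $R_{\mathbf c}=\int(I-\Pi_{h_1})w\cdot(I-\Pi_{h_1})\Delta_{c_1}$. Because $I-\Pi_{h_1}=(I-\Pi_{h_1})(I-\Pi_H)$, (4) and Lemma 3.1 bound the first factor by $Ch_1^b\tau^{3-s}$. By (4) and (5), the second is bounded by $Ch_1^b$. As $8b/d_e\le2$,

$$|R_{\mathbf c}|\le Ch_1^{2b}\tau^{3-s}\le C\delta^4\tau^{5-s}\le CM\delta^4.$$

For $r=2,3$, we show in Section A.3.1 that, for any $v$ and $h\le H$,

$$\Big|\int v\,(\Delta_{\mathbf c}-\mathrm ED_{\mathbf c,h})\Big|\le C\|v\|_H\,h^{2b}\delta^{r-2}.\tag{8}$$

Here $h_2^{2b}=\delta^4$ and $h_3^{2b}=\delta^3$. For $r=2$, the symmetry of $\Pi_H$ gives

$$R_{\mathbf c}=\int\Pi_Hw\,(\Delta_{\mathbf c}-\mathrm ED_{\mathbf c,h_2})+\int(I-\Pi_H)w\,(\Delta_{\mathbf c}-\mathrm ED_{\mathbf c,h_3}),$$

so $|R_{\mathbf c}|\le C(M\delta^4+\delta M\cdot\delta^3)$. For $r=3$,

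$$R_{\mathbf c}=\int\Pi_Hw\,(\Delta_{\mathbf c}-\mathrm ED_{\mathbf c,h_3})+\int(I-\Pi_H)w\;\Delta_{\mathbf c},$$

so $|R_{\mathbf c}|\le C(M\delta^3\cdot\delta+\delta M\cdot\delta^3)$. We have proved the following.

**Proposition 3.1.** *Under Assumptions 1 and 2, given a pilot satisfying (5), for $|t|\le2T$,*

$$|\mathrm E\hat A(t)-A(t)|\le C\delta^4\tau^{7-s}.$$

**3.1.2. Asymptotic Variance.** Put $\sigma_h^2=1/(nh^{d_e})$ and $\lambda=H^{-d_e}$. Since $d_e\ge4b$, we have $\lambda\ge\delta^{-4}$. By (7), $\tau^4\le\lambda$ for large $n$, so $h_1\asymp H^2\tau^{4/d_e}$. The choice of bandwidths gives

$$\frac1n\asymp\frac{\delta^4}\lambda\le\delta^8,\quad\sigma_H^2\asymp\delta^4,\quad\sigma_{h_1}^2\asymp\frac{\delta^4\lambda}{\tau^4},\quad\sigma_{h_2}^2\asymp\delta^4\lambda,\quad\sigma_{h_3}^2\asymp\delta^4\lambda^{1/2}.\tag{9}$$

In particular, $\delta^2\le C\sigma_h^2$ for $h\in\{h_1,h_2,h_3\}$. For these bandwidths, Section A.3.2 shows that, uniformly in $x$,

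$$\begin{gathered}\mathrm ED_{\mathbf c,h}(x)^2\le C\sigma_h^{2r},\qquad\mathrm E(\Pi_HD_{\mathbf c,h})(x)^2\le C(\delta^{2r}+\delta^4\sigma_h^{2r-2}),\\ \mathrm{Var}\int vD_{\mathbf c,h}\le\frac Cn\|v\|_\infty^2\,\sigma_h^{2r-2}.\end{gathered}\tag{10}$$

We have $|\partial_{\mathbf c}\Psi_t(\hat\theta)|\le C\tau^{r-1}$. Conditioning on batches 1–3 therefore yields

$$\mathrm{Var}\,\hat A_{\mathbf c}\le\frac{C\tau^{2r-2}}n\sup_x\mathrm EW_{\mathbf c}(x)^2+\mathrm{Var}\int wW_{\mathbf c}.\tag{11}$$

Consider the first term. For $r=1$, it is at most $C\sigma_{h_1}^2/n\le C\delta^8\tau^{-4}$. For $r=2,3$, (9) and (10) give

$$\mathrm EW_{\mathbf c}(x)^2\le C(\delta^4+\delta^4\sigma_{h_2}^2+\sigma_{h_3}^4)\le C\delta^8\lambda.$$

The first term is then at most $C\tau^4\delta^{12}$, which is at most $C\delta^8\tau^{-4}$ by (7).

In the second term of (11), move $\Pi_H$ onto $w$ and apply the last bound in (10). For every $r\le3$, the result is at most

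$$CM^2(1+\sigma_{h_2}^2+\sigma_{h_3}^4)/n\le CM^2\delta^8.$$

Summing over the finitely many $\mathbf c$ gives the variance bound.

**Proposition 3.2.** *Under the conditions of Proposition 3.1,*

$$\mathrm{Var}\,\hat A(t)\le C\delta^8(\tau^{-4}+\tau^{14-2s}).$$

### 3.2. Asymptotic Mean Squared Error

Fix a pilot satisfying (5), and let $F_0$ be the distribution function of $\hat m(X)$. By Fubini's theorem,

$$\int e^{\mathrm ity}(F_0(y)-F(y))\,dy=\mathrm E\int_{\hat m(X)}^{m(X)}e^{\mathrm ity}dy=A(t).$$

Replacing $(\hat F_0,\hat A)$ by $(F_0,A)$ in (6) thus produces exactly $\kappa_T*F$. Truncation to $[0,1]$ cannot increase the error, so

$$\|\hat F-F\|_\infty\le\|\kappa_T*F-F\|_\infty+C\|\hat F_0-F_0\|_\infty+\int_{-2T}^{2T}|\hat A(t)-A(t)|\,dt.$$

By Fourier inversion and Assumption 2 with $S=\emptyset$, the first term is at most

$$\int_{|t|\ge T}\frac{|\varphi_\emptyset(t)|}{|t|}\,dt\le CT^{-s}\le C\delta^4.$$

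For the second term, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr\{\|\hat F_0-F_0\|_\infty>z\}\le2e^{-2nz^2}$ (Massart 1990). Its root mean square is therefore at most $Cn^{-1/2}\le C\delta^4$.

By Minkowski's inequality and Propositions 3.1 and 3.2, the root mean square of the third term is at most

$$C\delta^4\int_{\mathbb R}(\tau^{-2}+\tau^{7-s})\,dt\le C\delta^4,$$

because $s>8$. Finally, (5) fails with probability at most $C/n\le C\delta^8$, and the error never exceeds 1. The unconditional MSE is thus at most $C\delta^8\asymp n^{-8b/(4b+d_e)}$.

To pass to (1), let $R$ be a known bound on $|m|$. Let $g$ be right-continuous with total variation $V(g)$ on $[-R,R]$. Since $\varphi_\emptyset$ is integrable, $F$ is continuous, and $\alpha=g(R)-\int_{(-R,R]}F\,dg$. Define

$$\hat\alpha=g(R)-\int_{(-R,R]}\hat F\,dg.$$

Recalling that $b=\min(\beta,d_e/4)$, we obtain the main result.

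**Theorem 3.1.** *Under (2) and Assumptions 1 and 2,*

$$\mathrm E\|\hat F-F\|_\infty^2\le C\,\Gamma^{-\min(1,\,8\beta/(4\beta+d_e))}.$$

*Moreover, $|\hat\alpha-\alpha|\le V(g)\|\hat F-F\|_\infty$ simultaneously for all right-continuous $g$ of bounded variation on $[-R,R]$. The same MSE rate therefore holds for smooth, hockey-stick, and indicator functions.*

**Remark 1.** When $d_e\le4\beta$, the bandwidths and the polynomial degree depend only on $\Gamma$ and $d_e$. They never depend on $g$ or $s$.

**Remark 2.** Expected shortfall at level $p$ equals $\min_{|z|\le R}\{z+(1-p)^{-1}\int_z^R(1-F)\}$ (Rockafellar and Uryasev 2000). Substituting $\hat F$ changes it by at most $2R\varepsilon/(1-p)$, where $\varepsilon=\|\hat F-F\|_\infty$.

For value at risk, use $\inf\{y\in[-R,R]:\hat F(y)\ge p\}$, taken to be $R$ if the set is empty. Suppose that $F'\ge c_0>0$ within distance $a_0$ of the $p$-quantile. The error is then at most $\varepsilon/c_0$ when $\varepsilon\le c_0a_0$, and at most $2R\varepsilon/(c_0a_0)$ otherwise. Both risk measures inherit the rate of Theorem 3.1.

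### 3.3. Optimality of the Rate

Say that a group has its *own* risk factor if some index in $B_j$ belongs to no other set $B_{j'}$. The next theorem is proved in Section A.5 by the classical random-sign argument for quadratic functionals.

**Theorem 3.2.** *Suppose that $q$ groups have their own risk factors, that a further group has $d_e$ risk factors, and that $8<s\le q-2\lceil b\rceil$. Let $\mathcal P$ be the set of laws satisfying (2) and Assumptions 1 and 2, with $L$ sufficiently large. For each of $g(y)=y^2$, $y^+$, and $1_{\{y\ge0\}}$, every estimator $\tilde\alpha$ based on $\Gamma$ independent replications satisfies*

$$\sup_{\mathcal P}\mathrm E(\tilde\alpha-\alpha)^2\ge C^{-1}\,\Gamma^{-\min(1,\,8\beta/(4\beta+d_e))}.$$

*This remains true if $X$ is known to be uniformly distributed.*

In this model, the Monte Carlo rate is therefore attainable exactly when $d_e\le4\beta$. The lower bound does not apply to procedures that resample within a chosen scenario.

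## 4. Portfolio Risk Measurement

### 4.1. Diversified Portfolios

A group whose value moves with its own risk factor contributes decay to the characteristic function. These contributions multiply even when the risk factors are dependent, as we show in Section A.4.

**Proposition 4.1.** *Let Assumption 1 hold, and let groups $1,\dots,q$ have their own risk factors $x_1,\dots,x_q$. Suppose that $\|\partial_Jf\|_{C^b}\le L$ for all $J\subseteq\{1,\dots,q\}$, where $\partial_J=\prod_{j\in J}\partial/\partial x_j$. Suppose also that, for some $\gamma\in(0,1]$,*

$$\Big|\int_0^ue^{\mathrm itm_j}\,dx_j\Big|\le L\tau^{-\gamma}\tag{12}$$

*for all $j\le q$, $u\in[0,1]$, $t$, and values of the other risk factors. Then the bound in Assumption 2 holds, with a larger constant, for*

$$s=\gamma q-(1+\gamma)\lceil b\rceil.$$

If $|\partial m_j/\partial x_j|$ is bounded below and $|\partial^2m_j/\partial x_j^2|$ is bounded above, one integration by parts gives (12) with $\gamma=1$. Then $q\ge9+2\lceil b\rceil$ suffices. This means 11 such groups when $d_e\le4$, and at most 15 when $\beta=3$. The remaining groups need satisfy only Assumption 1.

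Monotonicity is not essential. If $\partial^2m_j/\partial x_j^2$ is continuous and bounded away from zero, van der Corput's lemma (Stein 1993, Chapter VIII) gives (12) with $\gamma=1/2$.

As an example, consider the long call options on correlated Black–Scholes stocks in Section 6.1 of Hong et al. (2017). Take a nonsingular covariance matrix, and condition the horizon prices to lie in a compact box of positive prices. The density is smooth and positive on the box, and the delta of each single-stock group is bounded away from zero. With 11 or more stocks, Theorem 3.1 gives the rate $\Gamma^{-1}$ for the whole loss distribution.

### 4.2. Portfolios Without Diversification

The lower bound of Chen and Gao (2025) for $l=1$ shows that Assumption 2 cannot simply be dropped from Theorem 3.1. Without it, a first-order correction still gives rates governed by $d_e$. The argument, in Section A.6, is a standard one-step analysis, and we do not claim that these rates are sharp.

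**Proposition 4.2.** *Let (2) and Assumption 1 hold, and put $\rho=(\log\Gamma/\Gamma)^{\beta/(2\beta+d_e)}$.*

*(a) Suppose that $g$ is twice continuously differentiable, or that $g(y)=y^+$ and $m(X)$ has a bounded density near 0. Then $\alpha$ can be estimated with MSE $O(\Gamma^{-1}+\rho^4)$.*

*(b) Suppose that $g(y)=1_{\{y\ge0\}}$ and $m(X)$ has a Lipschitz density near 0. Then $\alpha$ can be estimated with MSE $O(\Gamma^{-4/5}+\rho^{8/3})$.*

Even with $\beta=3$ and a single group, these rates are faster than $\Gamma^{-4/(d+2)}$ for all $d\ge3$ in case (a) and all $d\ge4$ in case (b).

## 5. Conclusions

For diversified portfolios with bounded risk factors and smoothness $\beta$, the minimax MSE from independent replications is of order $\Gamma^{-\min(1,8\beta/(4\beta+d_e))}$. One corrected kernel estimator attains this rate for the entire loss distribution. The exponent depends on neither the total number of risk factors nor the continuity of $g$.

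The constants do depend on $d$ and $l$. We have counted sampling effort only, and we have not tested the estimator numerically. Unbounded risk factors and the least amount of diversification needed for the rate remain to be studied.

## Appendix

### A.1. Proof of Lemma 2.1

Fix $c=(j,\cdot)$. Expand $\Pi_H\theta_c$ in rescaled products $P$ of Legendre polynomials. Each $P$ is supported on one cell of $[0,1]^{B_j}$ and normalized by $\int P^2=H^{|B_j|}$, so it is bounded by $C$. The coefficient of $P$ is the mean of $H^{-|B_j|}Z_cP(X_{B_j})$, a variable with second moment at most $CH^{-d_e}$.

Form $N=\lceil16\log n\rceil$ disjoint blocks of size $\lfloor n/N\rfloor$, and estimate each coefficient by the median of its block means. This defines $\hat\theta_c$.

By Chebyshev's inequality, each block mean has error at most $C(\log n/(nH^{d_e}))^{1/2}\le C\delta$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-N/8}\le n^{-2}$. There are at most $CH^{-d_e}\le Cn$ coefficients. Hence $\|\hat\theta_c-\Pi_H\theta_c\|_H\le C\delta$ for all $c$ with probability at least $1-C/n$. The first bound in (4) completes the proof. ∎

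### A.2. Proof of Lemma 3.1

Put $\vartheta=\hat\theta+u\Delta$, so that $\|\vartheta_c-\theta_c\|_H\le C\delta$. Assumption 1 gives $\|1/f_j\|_{C^b}\le C$. Expanding $1/\vartheta_{j0}$ in a geometric series and using (3), we get $\|1/\vartheta_{j0}-1/f_j\|_H\le C\delta$. Hence $\eta_j=\vartheta_{j1}/\vartheta_{j0}-m_j$ is a function of $x_{B_j}$ with $\|\eta_j\|_H\le C\delta$.

Differentiation shows that $\partial_{\mathbf c}\Psi_t(\vartheta)=e^{\mathrm it\mu(\vartheta)}P_t(\vartheta)$. Here $P_t$ is a polynomial in $t$ and in the variables $\vartheta_{j1}$ and $1/\vartheta_{j0}$ with $j\in S$. Its degree in $t$ is at most $r-1$. Consequently,

$$\|P_t(\theta)\|_{C^b}\le C\tau^{r-1},\qquad\|P_t(\vartheta)-P_t(\theta)\|_H\le C\delta\tau^{r-1}.\tag{A.1}$$

Since $P_t(\vartheta)$ depends only on $x_U$,

$$w_{\mathbf c,u}=P_t(\vartheta)\tilde\varphi,\qquad\tilde\varphi=\int e^{\mathrm it\sum_j\eta_j}\,e^{\mathrm itm}f\,dx_{U^c}.$$

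Expand the first exponential in its power series. For a tuple $(j_1,\dots,j_N)$, let $S'=S\cup\{j_1,\dots,j_N\}$ and $U'=\bigcup_{j\in S'}B_j$. Integrating first over the coordinates outside $U'$ gives

$$\tilde\varphi-\varphi_S=\sum_{N\ge1}\frac{(\mathrm it)^N}{N!}\sum_{j_1,\dots,j_N}\int\eta_{j_1}\cdots\eta_{j_N}\,\varphi_{S'}\,dx_{U'\setminus U}.$$

We have $|S'|\le r+N$. By (3) and Assumption 2, each of the $l^N$ integrals has $\|\cdot\|_H$ norm at most $(C\delta)^NL\tau^{r+N-s}$. By (7),

$$\|\tilde\varphi-\varphi_S\|_H\le L\tau^{r-s}\big(e^{C\delta\tau^2}-1\big)\le C\delta\tau^{r+2-s},\qquad\|\tilde\varphi\|_H\le C\tau^{r-s}.\tag{A.2}$$

Write $w_{\mathbf c,u}=w'+w''$, where

$$w'=P_t(\theta)\varphi_S,\qquad w''=(P_t(\vartheta)-P_t(\theta))\tilde\varphi+P_t(\theta)(\tilde\varphi-\varphi_S).$$

Assumption 2, (A.1), and (A.2) give $\|w'\|_{C^b}\le C\tau^{2r-1-s}$ and $\|w''\|_H\le C\delta\tau^{2r+1-s}$. The first claim follows from (3) and (7). The second follows by applying (4) to $w'$ and (3) to $w''$. ∎

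### A.3. Proofs of Equations

**A.3.1. Proof of Equation (8).** Let $e_a=(I-\Pi_h)\Delta_{c_a}$. By (4) and (5), $\|e_a\|_\infty\le Ch^b\le C\delta$. Expand $\mathrm ED_{\mathbf c,h}=\prod_a(\Delta_{c_a}-e_a)$. The term with no factor $e_a$ is $\Delta_{\mathbf c}$. Terms with at least two such factors contribute at most $C\|v\|_\infty h^{2b}\delta^{r-2}$.

A term with exactly one contributes, up to sign, $\int Ve_a$ with $V=v\prod_{a'\ne a}\Delta_{c_{a'}}$. By orthogonality, this equals $\int(I-\Pi_h)V\cdot e_a$. Since $\|V\|_H\le C\|v\|_H\delta^{r-1}$, (4) bounds it by $C\|v\|_Hh^{2b}\delta^{r-2}$. ∎

**A.3.2. Proof of Equation (10).** Let $\xi_a=\tilde\theta^{(a)}_{c_a,h}-\Pi_h\theta_{c_a}$, and let $B$ be the index set of the group of $c_a$. For deterministic $v$, let $\bar v$ be its integral over the coordinates outside $B$. Then $\int v\xi_a$ is a centered average of $n$ copies of $Z_{c_a}(\Pi_h\bar v)(X_B)$. Assumption 1 and the bounds on the kernel give

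$$\mathrm E\Big|\int v\xi_a\Big|^2\le\frac Cn\|\bar v\|_2^2\le\frac Cn\|v\|_2^2,\qquad\mathrm E\xi_a(x)^2\le C\sigma_h^2.\tag{A.3}$$

The factors $\Pi_h\Delta_{c_a}+\xi_a$ of $D=D_{\mathbf c,h}$ are independent. Each has second moment at most $C(\delta^2+\sigma_h^2)\le C\sigma_h^2$. This proves the first bound in (10).

Replacing the factors by their means one at a time gives

$$D-\mathrm ED=\sum_{a=1}^r\xi_aV_a,$$

where $V_a$ is independent of $\xi_a$ and $\sup_x\mathrm EV_a(x)^2\le C\sigma_h^{2r-2}$. Applying (A.3) to $vV_a$, conditionally on $V_a$, proves the third bound.

For the second, let $K_H$ be the $d$-variate kernel of $\Pi_H$, and let $Q$ be the cell containing $x$. Then $\Pi_H(\xi_aV_a)(x)=\int v\xi_a$ with $v=K_H(x,\cdot)V_a$. This function is supported on $Q$, and $|K_H|\le CH^{-d}$. The Cauchy–Schwarz inequality gives

$$\|\bar v\|_2^2\le H^{d-|B|}\|v\|_2^2\le CH^{-|B|}\cdot H^{-d}\int_QV_a^2.$$

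By (A.3), $\mathrm E\,\Pi_H(\xi_aV_a)(x)^2\le C\sigma_H^2\sigma_h^{2r-2}$. The second bound follows because $\sigma_H^2\asymp\delta^4$ and $|\Pi_H\mathrm ED|\le C\delta^r$. ∎

### A.4. Proof of Proposition 4.1

Fix $S$ and put $J=\{1,\dots,q\}\setminus S$. The variables $x_j$ with $j\in J$ occur neither in $x_U$ nor in $m^*=\sum_{j\notin J}m_j$. For $j\in J$, let $E_j$ be the primitive of $e^{\mathrm itm_j}$ in $x_j$ that vanishes at $x_j=0$. It involves no other variable indexed by $J$, and $|E_j|\le L\tau^{-\gamma}$.

Integrate by parts once in each $x_j$ with $j\in J$. This writes $\varphi_S$ as a signed sum, over $J'\subseteq J$, of integrals of

$$e^{\mathrm itm^*}\,\partial_{J'}f\,\prod_{j\in J}E_j.\tag{A.4}$$

In each term, $x_j=1$ for $j\in J\setminus J'$, and the other coordinates outside $U$ are integrated out.

We bound the $C^b$ norm of (A.4) as a function of $x_U$. Each term of the norm applies at most $\lceil b\rceil$ operations: up to $\lceil b\rceil-1$ derivatives and one Hölder difference quotient. The Leibniz rule distributes these among the factors.

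The factor $\partial_{J'}f$ always contributes $O(1)$. Any other factor that receives $N\ge1$ operations contributes $O(\tau^N)$. This exceeds its sup-norm bound, which is $1$ or $L\tau^{-\gamma}$, by a factor of at most $C\tau^{(1+\gamma)N}$. Therefore

$$\|\varphi_S(t,\cdot)\|_{C^b}\le C\tau^{-\gamma|J|+(1+\gamma)\lceil b\rceil}\le C\tau^{|S|-s},$$

because $|J|\ge q-|S|$ and $\gamma\le1$. ∎

### A.5. Proof of Theorem 3.2

Let groups $1,\dots,q$ own $x_1,\dots,x_q$, and let $|B_l|=d_e$ with $l>q$. Take $X$ uniform. Let $Y^j$ be the $j$th coordinate of $X$ minus $1/(2q)$ for $j\le q$, and let $Y^j=0$ for $q<j<l$. Let $Y^l\in\{-1,1\}$ have conditional mean $v(X_{B_l})$, where $\|v\|_{C^\beta}\le1/4$. By Proposition 4.1 with $\gamma=1$, all these laws belong to $\mathcal P$ when $L$ is large.

The sum $V=\sum_{j\le q}Y^j$ is independent of $X_{B_l}$. Hence $\alpha(v)=\int G(v(x))\,dx$, where $G(z)=\mathrm Eg(V+z)$. For $|z|<1/2$:

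- for the indicator, $G(z)=1-(1/2-z)^q/q!$;
- for the hockey-stick function, $G'(z)=1-(1/2-z)^q/q!$;
- for the quadratic function, $G'(z)=q-1+2z$.

In each case $G$ is smooth near 0, with $G'(0)\ne0$ and $G''(0)\ne0$.

We compare $v=0$ with a mixture of alternatives. Suppose that every alternative has $|\alpha(v)-\alpha(0)|\ge2a$, and that the mixture has $\chi^2$-divergence at most 1 from the null. The total variation distance is then at most $1/2$. Thus the two error probabilities of the test $\{|\tilde\alpha-\alpha(0)|\ge a\}$ sum to at least $1/2$, and the largest MSE is at least $a^2/4$.

One replication has likelihood ratio $1+Y^lv(X_{B_l})$. For independent draws $v,v'$ from the mixture, it follows that

$$1+\chi^2=\mathrm E\Big(1+\int vv'\Big)^\Gamma\le\mathrm E\exp\Big(\Gamma\int vv'\Big).$$

Fix a small $\varepsilon>0$. The single alternative $v=\varepsilon\Gamma^{-1/2}$ has $1+\chi^2\le e^{\varepsilon^2}$ and $a\asymp\Gamma^{-1/2}$. This gives the lower bound $\Gamma^{-1}$.

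Next take a smooth $\psi$ with compact support in $(0,1)^{d_e}$, $\int\psi=0$, and $\int\psi^2=1$. Let $1/h=\lceil\Gamma^{2/(4\beta+d_e)}\rceil$, and put

$$v(x)=\varepsilon h^\beta\sum_Q\zeta_Q\,\psi((x-x_Q)/h),$$

where $Q$ runs over the $h^{-d_e}$ cubes of side $h$ and the $\zeta_Q$ are independent uniform signs. Then $\|v\|_{C^\beta}\le C\varepsilon\le1/4$. Uniformly in the signs,

$$\alpha(v)-\alpha(0)=\tfrac12G''(0)\varepsilon^2h^{2\beta}+O(h^{3\beta}).$$

Moreover,

$$1+\chi^2\le\cosh(\Gamma\varepsilon^2h^{2\beta+d_e})^{h^{-d_e}}\le\exp(\varepsilon^4\Gamma^2h^{4\beta+d_e}/2)\le e^{\varepsilon^4/2}.$$

This gives the lower bound $h^{4\beta}\asymp\Gamma^{-8\beta/(4\beta+d_e)}$. ∎

### A.6. Proof of Proposition 4.2

Here constants may also depend on $g$ and on the density of $m(X)$ near 0. The bounds (3) and (4), Lemma 2.1, and (A.3) did not use $b\le d_e/4$, so we may take $b=\beta$. Let $H$ be the smallest power of $1/2$ with $nH^{d_e+2\beta}\ge\log n$, and let $h=H^2$. Then $\delta\asymp\rho$, $h^\beta=\delta^2$, and $\sigma_h^2/n\le\delta^4$.

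Put $\varepsilon=\delta$ and $M=1$ in case (a). Put $\varepsilon=\max(n^{-1/5},\delta^{2/3})$ and $M=1/\varepsilon$ in case (b). Let $G=g$ if $g$ is twice continuously differentiable. Otherwise, let $G$ be the convolution of $g$ with a fixed smooth symmetric density rescaled to $[-\varepsilon,\varepsilon]$.

The difference $G-g$ vanishes outside $[-\varepsilon,\varepsilon]$. It is bounded by $\varepsilon$ for the hockey-stick function. For the indicator, it is bounded by 1 and odd away from 0. The assumptions on the density of $m(X)$ thus give $|\mathrm EG(m(X))-\alpha|\le C\varepsilon^2$.

With $\Phi=G\circ\mu$, use the estimator

$$\frac1n\sum_{k=1}^n\Big\{\Phi(\hat\theta)+\sum_{c\in\mathcal C}\partial_c\Phi(\hat\theta)D_{c,h}\Big\}(X_{0,k}),$$

truncated to the interval between the infimum and supremum of $g$ on $[-R,R]$.

Condition on a pilot satisfying (5). For $\vartheta=\hat\theta+u\Delta$ with $0\le u\le1$, we have $|\mu(\vartheta)-m|\le C\varepsilon$. In the nonsmooth cases, $\Pr\{|m(X)|\le C\varepsilon\}=O(\varepsilon)$. Therefore, in all cases,

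$$\int|G'(\mu(\vartheta))|f\le C,\qquad\int\big(|G'(\mu(\vartheta))|^2+|G''(\mu(\vartheta))|\big)f\le CM.$$

Taylor's formula and (4) bound the bias before truncation by $C(\varepsilon^2+M\delta^2+h^\beta)$. Conditioning on batch 1 and using (A.3) bounds the variance by $CM(1+\sigma_h^2)/n$. Failure of (5) adds $O(1/n)$ to the MSE. The MSE is thus $O(\varepsilon^4+M^2\delta^4+M/n)$, which gives both claims. ∎
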